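# Mercer's Condition Is Undecidable in One Dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Indefinite Kernels, Mercer's Condition, Learning the Kernel, Undecidability, Hilbert's Tenth Problem

## Abstract

We prove that no algorithm decides whether a kernel on a one-dimensional domain is positive semidefinite. This holds for rational functions on the unit square, for piecewise linear functions on the unit square, and for finite sums of Gaussians, all with rational parameters.

The result follows from a complete description of the feasible sets of kernel learning with signed weights. For linearly independent kernels from any one of these classes, the weights that give a positive combination form a pointed convex cone whose complement a program can enumerate. We show that every such cone occurs. In particular, there are two fixed positive kernels for which the largest multiple of one that can be subtracted from the other is a noncomputable number.

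## 1. Why Is Mercer's Condition Hard to Test?

Ong, Mary, Canu and Smola (2004) developed learning in Kreĭn spaces so that kernels would no longer have to be positive. Their first reason was that verifying Mercer's condition may be too hard for a practitioner. Their last was that learning the kernel leads to linear combinations which need not be positive. Two questions lie behind these remarks. Is there a general test for the condition? And which sets of weights can it define?

We answer both questions for kernels of the form
$$k(x,y)=\sum_{l=1}^N c_l\,\sigma(a_lx+b_ly+d_l),\qquad a_l,b_l,c_l,d_l\in\mathbb Q, \tag{1}$$
where $x$ and $y$ are real numbers. Such sums arise when a radial kernel is applied to shifted and rescaled inputs and the results are combined, as in invariant kernels (Haasdonk & Burkhardt, 2007). They are also the neural networks with two inputs and one hidden layer. For the Gaussian, Cauchy, Laplace, multiquadric, thin plate, Epanechnikov and ReLU choices of $\sigma$, we prove the following.

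- Mercer's condition is undecidable. So are conditional positive definiteness and the existence of a Pontryagin space.
- The sets $\{\beta:\sum_j\beta_jk_j\text{ is positive}\}$, for independent kernels $k_j$, are exactly the pointed, effectively closed convex cones.
- Every effectively closed set is the set of valid hyperparameters of a kernel that depends quadratically on them.
- No sound and effective system of rules for building positive kernels produces all positive kernels of the form (1).

The classical criteria of Bochner and Schoenberg use a symmetry of the kernel to diagonalize it (Schölkopf & Smola, 2002), and (1) generally has no such symmetry. Undecidability is easy to obtain in many dimensions (Example 1), or for formulas so rich that even equality to zero is undecidable (Richardson, 1968). Neither source of difficulty is present here. For rational or piecewise linear kernels, positivity of all Gram matrices of any given size is decidable (Tarski, 1951).

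The closest work we know concerns other objects. Undecidability has been proved for nonnegativity of symmetric functions in all numbers of variables (Debus & Schabert, 2026), for positivity in all representations of certain algebras (Mehta et al., 2023), and for spectral gaps of spin systems (Cubitt et al., 2015). Spin systems can also have a noncomputable critical parameter (Purcell et al., 2024). We know of no earlier result of this kind for the kernels (1), and no earlier description of their feasible cones.

The proof uses the solution of Hilbert's tenth problem and borrows three ideas: storing counters in prime exponents (Minsky, 1961; Conway, 1972), enforcing integrality with $\sin^2\pi\omega$ (Richardson, 1968), and enforcing a computation with a quadratic penalty (Kitaev et al., 2002).

Section 2 states the main theorem and describes cones by polynomials. Section 3 turns these polynomials into quadratic forms, and Section 4 realizes the forms by kernels. Section 5 draws the consequences for learning.

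## 2. Mercer Cones

A kernel is a real symmetric function. It is *positive*, or satisfies Mercer's condition, if all its Gram matrices are positive semidefinite. It has *infinitely many negative squares* if the number of negative eigenvalues of its Gram matrices is unbounded. In that case it is not conditionally positive definite of any order, and it does not reproduce a Pontryagin space.

We let $\mathbb N$ contain $0$. For $t\in\mathbb N^q$ we write $|t|=\sum_it_i$ and $s^t=\prod_is_i^{t_i}$. The link with arithmetic is easiest to see in high dimension.

**Example 1 (Many input dimensions)** *For an integer polynomial $D$ in $q$ variables, the kernel*
$$k(x,y)=\sum_{t\in\mathbb N^q}\big(D(t)^2-1\big)x^ty^t,\qquad x,y\in[0,\tfrac12]^q,$$
*is a rational function. It is positive exactly when all its coefficients are nonnegative, that is, when $D$ has no zero in $\mathbb N^q$.*

This routine reduction spends one input dimension on each unknown. From now on the domain $\mathcal X$ is $\mathbb R$ or $[0,1]$.

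### 2.1. Ridge Kernels

**Definition 1 (Ridge kernel)** *A ridge kernel with profile $\sigma$ is a function of the form (1) that is symmetric on $\mathcal X^2$.*

Put $\mathbf e(u)=\exp(2\pi\mathrm iu)$.

**Definition 2 (Admissible profile)** *A continuous even function $\sigma$ is admissible if there are an integer $m\ge0$ and an even function $\rho$, strictly positive and nonincreasing on $(0,\infty)$, such that*
$$\sum_{a,b}\alpha_a\bar\alpha_b\,\sigma(x_a-x_b)=\int_{\mathbb R}\Big|\sum_a\alpha_a\mathbf e(x_a\omega)\Big|^2\rho(\omega)\,d\omega \tag{2}$$
*whenever the finite sum $\sum_a\alpha_a\mathbf e(x_a\omega)$ is $O(|\omega|^m)$ at the origin.*

Table 1 gives examples. The function $\rho$ is the ordinary or generalized Fourier transform of $\sigma$ (see Wendland, 2005).

| Profile | $\sigma(u)$ | $m$ | $\rho(\omega)$ for $\omega>0$ |
|---|---|---|---|
| Gaussian | $e^{-u^2}$ | 0 | $e^{-\pi^2\omega^2}$ |
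| Cauchy | $1/(1+u^2)$ | 0 | $e^{-2\pi\omega}$ |
| Multiquadric | $-\sqrt{1+u^2}$ | 1 | $K_1(2\pi\omega)/\omega$ |
| Laplace | $e^{-\lvert u\rvert}$ | 0 | $1/(1+4\pi^2\omega^2)$ |
| Absolute value | $-\lvert u\rvert$ | 1 | $\omega^{-2}$ |
| Thin plate | $u^2\ln u^2$ | 2 | $\omega^{-3}$ |

*Table 1. Admissible profiles, with $\rho$ given up to a positive factor. Ridge kernels with the Cauchy profile are rational functions.*

### 2.2. From Kernels to Cones

**Definition 3 (Mercer cone)** *The Mercer cone of $k_1,\dots,k_r$ is the set of $\beta\in\mathbb R^r$ for which $k_\beta=\sum_j\beta_jk_j$ is positive.*

A convex cone $\mathcal C$ is *pointed* if $\mathcal C\cap-\mathcal C=\{0\}$. A subset of $\mathbb R^r$ is *effectively closed* if some program lists open balls, with rational centres and radii, whose union is its complement.

**Proposition 4** *The Mercer cone of linearly independent, computable, continuous kernels is a pointed, effectively closed convex cone.*

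**Proof** It is clearly a convex cone. If $k_\beta$ and $-k_\beta$ are both positive, then $k_\beta=0$, so $\beta=0$.

By continuity, $k_\beta$ fails to be positive exactly when $\langle v,\beta\rangle<0$ for some $v=(\alpha^\top K_j\alpha)_{j\le r}$, where $\alpha$ is rational and the $K_j$ are the Gram matrices at a common list of rational points. These vectors $v$ are computable. List the ball with centre $c$ and radius $R$ whenever the inequality $\langle v,c\rangle+R\|v\|<0$ is confirmed for some $v$. ■

Our main result says that there is no other restriction.

**Theorem 5 (Characterization of Mercer cones)** *Assume one of the following.*

- *(a) $\mathcal X=\mathbb R$ and $\sigma$ is admissible.*
- *(b) $\mathcal X=[0,1]$, $\sigma$ is admissible, and $\rho$ decays exponentially at infinity.*
- *(c) $\mathcal X=[0,1]$ and $\sigma(u)$ is $u_+=\max(u,0)$ or $(1-u^2)_+$.*

*Then every pointed, effectively closed convex cone $\mathcal C\subset\mathbb R^r$ is the Mercer cone of linearly independent ridge kernels $k_1,\dots,k_r$ with profile $\sigma$. These can be chosen so that $k_\beta$ has infinitely many negative squares for every $\beta\notin\mathcal C$.*

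Linear independence is automatic, since $k_\beta=0$ implies $\pm\beta\in\mathcal C$. The rest of the proof runs to the end of Section 4.

### 2.3. From Cones to Polynomials

We use the theorem of Davis, Putnam, Robinson and Matiyasevich (see Matiyasevich, 1993): for every recursively enumerable set $E\subset\mathbb N^a$ there is an integer polynomial $D$ such that $E=\{x:D(x,y)=0\text{ for some }y\in\mathbb N^b\}$.

**Lemma 6** *For $\mathcal C$ as in Theorem 5 there is a vector $P=(P_1,\dots,P_r)$ of integer polynomials in $q\ge1$ variables such that*

1. *if $\beta\in\mathcal C$, then $\langle P(t),\beta\rangle\ge\|\beta\|$ for all $t\in\mathbb N^q$;*
2. *if $\beta\notin\mathcal C$, then $\langle P(t),\beta\rangle<0$ for some $t\in\mathbb N^q$.*

**Proof** Let $\mathcal V$ be the set of $v\in\mathbb Z^r$ with $\langle v,\beta\rangle>1$ for all unit vectors $\beta\in\mathcal C$. A vector $v$ lies in $\mathcal V$ exactly when the compact set $\{\beta:\|\beta\|=1,\ \langle v,\beta\rangle\le1\}$ is covered by finitely many of the balls listed for $\mathcal C$. Each proposed cover can be checked by Tarski's procedure. Hence $\mathcal V$ is recursively enumerable.

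Since $\mathcal C$ is closed and pointed, some linear functional is strictly positive on $\mathcal C\setminus\{0\}$. Rounding a large multiple of it gives a vector $v_0\in\mathcal V$. If $\beta\notin\mathcal C$, choose a functional that is nonnegative on $\mathcal C$ and negative at $\beta$. Add a small positive multiple of $v_0$, scale up and round. The result is a vector $v\in\mathcal V$ with $\langle v,\beta\rangle<0$.

Write $t=(t',t'',t''')$ with $t',t''\in\mathbb N^r$, and put $v(t)=t'-t''$. Choose $D$ so that $t'-t''\in\mathcal V$ exactly when $D(t)=0$ for some $t'''$. Define
$$P(t)=v(t)+D(t)^2\big(1+\|v(t)\|^2\big)v_0 .$$
On the zeros of $D$, the values of $P$ are exactly the elements of $\mathcal V$. This gives part 2, and part 1 at those zeros. If $D(t)\ne0$ and $\beta\in\mathcal C$, then
$$\langle P(t),\beta\rangle\ge\big(1+\|v(t)\|^2-\|v(t)\|\big)\|\beta\|\ge\|\beta\|,$$
because $v(t)$ is an integer vector. ■

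## 3. Positivity via a Penalized Quadratic Form

Fix $P$ from Lemma 6 and put $P_0=1$. The letter $C$ denotes constants that do not depend on $t$, $\beta$ or the vector being estimated. For instance, $|P_j(t)|\le C2^{|t|}$.

We seek operators $G_j$ that multiply a signal encoding $t$ by $P_j(t)$. A cross term between $\sum_j\beta_jG_j$ and $G_0$ then detects the sign of $\langle P(t),\beta\rangle$. An operator $Z$ penalizes signals that encode nothing. A weight $W$ weakens the cross term where $P(t)$ is large, so that errors cannot move the boundary of the cone.

**Proposition 7 (Positivity criterion)** *Let $G_0,\dots,G_r$, $Z$ and $W\ge0$ be bounded operators on a complex Hilbert space $\mathcal H$. Assume the following.*

**(H1)** *There are mutually orthogonal projections $E_t$, $t\in\mathbb N^q$, that commute with $W$ and satisfy $\|WE_t\|\le2^{-|t|}$. For every $f$ there are $u_t\in\operatorname{ran}E_t$ with $\|u_t\|\le4^{-|t|}\|f\|$ and*
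$$\Big\|G_jf-\sum_tP_j(t)u_t\Big\|\le C\|Zf\|\qquad(0\le j\le r).$$

**(H2)** *For every $t$ and $\varepsilon>0$ there is an infinite-dimensional subspace such that each nonzero $f$ in it admits a vector $u\in\mathcal H$ with*
$$\|Zf\|+\max_{0\le j\le r}\|G_jf-P_j(t)u\|<\varepsilon\|W^{1/2}u\|.$$

*Then for a sufficiently large integer $L$, the form*
$$Q_\beta(f)=L\langle P(0),\beta\rangle\|Zf\|^2+\sum_{j=1}^r\beta_j\operatorname{Re}\langle WG_jf,G_0f\rangle$$
*is nonnegative for all $\beta\in\mathcal C$. For each $\beta\notin\mathcal C$ it is negative definite on an infinite-dimensional subspace.*

**Proof** Write $X=\sum_{j\ge1}\beta_jG_jf$ and $Y=G_0f$.

First let $\beta\in\mathcal C$ with $\|\beta\|=1$. The numbers $\mu_t=\langle P(t),\beta\rangle$ lie in $[1,C2^{|t|}]$. By (H1),
$$X=\sum_t\mu_tu_t+\xi,\qquad Y=\sum_tu_t+\eta,\qquad\|\xi\|,\|\eta\|\le C\|Zf\|.$$
Add one index $*$, with $E_*=I-\sum_tE_t$ and $\mu_*=1$. For every index, including this one, we have $E_t(X-\mu_tY)=E_t(\xi-\mu_t\eta)$ and $\mu_t\|WE_t\|\le C$. Polarization gives
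$$\begin{aligned}
\operatorname{Re}\langle WE_tX,Y\rangle&\ge-\frac{\|W^{1/2}E_t(X-\mu_tY)\|^2}{4\mu_t}\\
&\ge-\frac{\|WE_t\|}{2}\Big(\mu_t^{-1}\|E_t\xi\|^2+\mu_t\|E_t\eta\|^2\Big)\\
&\ge-C\big(\|E_t\xi\|^2+\|E_t\eta\|^2\big).
\end{aligned}$$
Summing, we get $\operatorname{Re}\langle WX,Y\rangle\ge-C\|Zf\|^2$. Since $\langle P(0),\beta\rangle\ge1$, any $L\ge C$ makes $Q_\beta$ nonnegative.

Now let $\beta\notin\mathcal C$, and choose $t$ with $\mu=\langle P(t),\beta\rangle<0$. On the subspace in (H2), the vectors $Zf$, $X-\mu u$ and $Y-u$ have norm $O(\varepsilon)\|W^{1/2}u\|$, with constants that may depend on $\beta$. Hence $Q_\beta(f)=(\mu+O(\varepsilon))\|W^{1/2}u\|^2$. The strict inequality in (H2) forces $W^{1/2}u\neq0$, so this is negative for small $\varepsilon$. ■

The operators $G_j$ will be infinite series, while a ridge kernel is a finite sum. We pass from one to the other by clearing a common denominator.

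**Lemma 8** *In Proposition 7, suppose that $G_j=B_jA^{-1}$ with $A$ bounded and invertible. Let vectors $\phi_x$, $x\in\mathcal X$, span a dense subspace of $\mathcal H$, and suppose that the functions*
$$k_j(x,y)=LP_j(0)\langle ZA\phi_x,ZA\phi_y\rangle+\tfrac12\langle WB_j\phi_x,B_0\phi_y\rangle+\tfrac12\langle WB_0\phi_x,B_j\phi_y\rangle \tag{3}$$
*are real for $1\le j\le r$. Then they are kernels with Mercer cone $\mathcal C$, and $k_\beta$ has infinitely many negative squares for $\beta\notin\mathcal C$.*

**Proof** The functions are Hermitian and real, hence symmetric. Moreover,
$$\sum_{a,b}\alpha_a\bar\alpha_bk_\beta(x_a,x_b)=Q_\beta\Big(\sum_a\alpha_aA\phi_{x_a}\Big).$$
This proves positivity for $\beta\in\mathcal C$. Otherwise, take a subspace of any finite dimension $N$ on which $Q_\beta$ is negative definite. The vectors $A\phi_x$ span a dense subspace, so a basis can be approximated by finite combinations of them without losing negative definiteness. The Gram matrix of $k_\beta$ at the points used has at least $N$ negative eigenvalues. ■

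## 4. Construction of the Kernels

We store $t$ in the prime factorization of a frequency. By Bertrand's postulate, choose $2q$ distinct primes with $p_i<p_i'<2p_i$ for $1\le i\le q$. Put
$$\gamma_i=p_i'/p_i\in(1,2),\qquad\lambda=2^{-7}.$$
Let $\Lambda$ be the set of integers divisible by none of the $p_i'$. Let $\Lambda_t$ consist of those $n\in\Lambda$ in which each $p_i$ has exponent exactly $t_i$. The sets $\Lambda_t$ partition $\Lambda$. The sets $\gamma^t\Lambda_t$ are pairwise disjoint sets of integers, since $p_i'$ has exponent $t_i$ in each of their elements.

Fix an integer $\kappa$ larger than the degrees of all the $P_j$. Then
$$\sum_{t\in\mathbb N^q}P_j(t)s^t=\frac{R_j(s)}{\prod_i(1-s_i)^\kappa}\qquad(0\le j\le r) \tag{4}$$
for integer polynomials $R_j$.

Both constructions below supply an operator $H$ and operators $S_i$ of norm less than one. The operator $S_i$ moves an integer frequency $n$ to $\gamma_in$ if $p_i$ divides $n$. The operator $H$ keeps the integer frequencies divisible by none of the $p_i$. We set
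$$A=(I-S_1)^\kappa\cdots(I-S_q)^\kappa,\qquad B_j=HR_j(S_1,\dots,S_q),\qquad G_j=B_jA^{-1}, \tag{5}$$
with the factors of each monomial in a fixed order. In each case we must check (H1) and (H2), and then that (3) is a ridge kernel.

### 4.1. Piecewise Linear Kernels

**Proof of Theorem 5(c)** Take $\mathcal H=L^2[0,1]$ with the basis $e_n(x)=\mathbf e(nx)$, $n\in\mathbb Z$. For a positive integer $a$, define the isometry $V_ae_n=e_{an}$. These operators satisfy the standard relations
$$V_aV_b=V_{ab},\qquad V_a^*V_a=I,\qquad V_a^*V_b=V_bV_a^*\quad\text{if }\gcd(a,b)=1.$$
Thus the rational span of the operators $V_aV_b^*$ is closed under products and adjoints. Choose a further prime $p_0$ and put
$$S_i=\lambda V_{p_i'}V_{p_i}^*,\qquad H=\prod_{i=1}^q(I-V_{p_i}V_{p_i}^*),\qquad\Pi=\prod_{i=1}^q(I-V_{p_i'}V_{p_i'}^*),$$
$$W=2I-V_{p_0}-V_{p_0}^*,\qquad Z=I-\Pi+W.$$
Here $\Pi$ projects onto the frequencies in $\Lambda$. The operator $W$ is nonnegative and commutes with $S_i$, $H$ and $\Pi$. Therefore
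$$\|Zf\|^2\ge\|(I-\Pi)f\|^2+\|Wf\|^2.$$

The $S_i$ commute with each other, so (4) gives $G_j=H\sum_tP_j(t)S^t$. The operator $U_t=\lambda^{-|t|}HS^t\Pi$ sends $e_n$ to $e_{\gamma^tn}$ if $n\in\Lambda_t$, and to $0$ otherwise. The $U_t$ are thus partial isometries with orthogonal ranges. They commute with $W$, and
$$G_j\Pi=\sum_t\lambda^{|t|}P_j(t)U_t .$$

*Condition (H1).* Let $F_t$ be the spectral projection of $W$ for $[0,2^{-|t|}]$. Take $E_t=F_tU_tU_t^*$ and $u_t=\lambda^{|t|}U_tF_tf$. Then
$$G_jf-\sum_tP_j(t)u_t=G_j(I-\Pi)f+\sum_t\lambda^{|t|}P_j(t)U_t(I-F_t)f.$$
Since $\|(I-F_t)f\|\le2^{|t|}\|Wf\|$, the norm of the right side is at most
$$C\|(I-\Pi)f\|+C\sum_t(4\lambda)^{|t|}\|Wf\|\le C\|Zf\|.$$

*Condition (H2).* Let $n=\prod_ip_i^{t_i}$. The closed span of $e_n,e_{p_0n},e_{p_0^2n},\dots$ is invariant under $W$, which acts there as the tridiagonal matrix with entries $-1,2,-1$. The sine transform turns this matrix into multiplication by $2-2\cos\theta$ on $L^2(0,\pi)$. Its spectral subspace for $(0,\delta]$ is therefore infinite-dimensional.

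For nonzero $f$ in that subspace put $u=\lambda^{|t|}U_tf$. All frequencies of $f$ lie in $\Lambda_t$. Hence $G_jf=P_j(t)u$ and
$$0<\|Zf\|=\|Wf\|\le\delta^{1/2}\|W^{1/2}f\|=\delta^{1/2}\lambda^{-|t|}\|W^{1/2}u\|.$$
A small $\delta$ gives (H2).

*The kernels.* The indicators $\phi_x=\mathbf 1_{[0,x]}$ span a dense subspace. Let $\psi$ be the piecewise linear function that interpolates $u^2/2$ at the integers. The Fourier series of the second Bernoulli polynomial reads
$$\sum_{n\ne0}\frac{1-\mathbf e(nu)}{4\pi^2n^2}=\psi(u)-\frac{u^2}2 .$$
By Parseval's identity,
$$\langle V_aV_b^*\phi_x,\phi_y\rangle=xy+\sum_{n\ne0}\frac{(1-\mathbf e(-nbx))(1-\mathbf e(nay))}{4\pi^2n^2ab}=\frac{\psi(bx)+\psi(ay)-\psi(bx-ay)}{ab}.$$
Each function (3) is a rational combination of such expressions. On a bounded interval, $\psi$ is a finite rational combination of integer translates of $(1-|u|)_+$. Finally,
$$\begin{aligned}(1-|u|)_+&=(u+1)_+-2u_++(u-1)_+\\&=(1-u^2)_+-\tfrac14\big(1-(2u-1)^2\big)_+-\tfrac14\big(1-(2u+1)^2\big)_+ .\end{aligned}$$
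So (3) is a ridge kernel for either profile, and Lemma 8 applies. ■

### 4.2. Admissible Profiles

The spectrum is now continuous. Divisibility tests must be trigonometric polynomials, and these are exact only at the integers. We control the errors elsewhere by making the tests flat at the integers.

**Proof of Theorem 5(a) and (b)** Take $\mathcal H=L^2(\mathbb R,\rho(\omega)d\omega)$. Let $(U_if)(\omega)=f(\omega/\gamma_i)$. Since $\rho$ is nonincreasing in $|\omega|$,
$$\|U^tf\|^2=\gamma^t\int|f(\omega)|^2\rho(\gamma^t\omega)\,d\omega\le2^{|t|}\|f\|^2. \tag{6}$$
For a prime $p$ put
$$\chi_p(\omega)=\Big|\frac1p\sum_{l=0}^{p-1}\mathbf e(l\omega/p)\Big|^2 .$$
This function takes values in $[0,1]$. At an integer $n$ it equals $1$ if $p$ divides $n$, and $0$ otherwise. Identifying functions with multiplication operators, define
$$S_i=\lambda U_i\chi_{p_i},\qquad H=\prod_i(1-\chi_{p_i}),\qquad W=\sin^2\pi\omega,\qquad Z=\sin^2\pi\omega+\sum_i\chi_{p_i'} .$$
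The function $Z$ is smooth, periodic and at least $\sin^2\pi\omega$, and its zero set is $\Lambda$. Hence
$$C^{-1}\operatorname{dist}(\omega,\Lambda)^2\le Z(\omega)\le C\operatorname{dist}(\omega,\Lambda)^2. \tag{7}$$

*Expansion of $G_j$.* Consider a word $S_{i_l}\cdots S_{i_1}$ in which $S_i$ occurs $t_i$ times, so that $l=|t|$. Moving the dilations to the left gives $HS_{i_l}\cdots S_{i_1}=\lambda^lU^tM$, where
$$M(\omega)=H(\gamma^t\omega)\prod_{a=1}^l\chi_{p_{i_a}}(\gamma_{i_1}\cdots\gamma_{i_{a-1}}\omega).$$
Evaluate the factors in order at $n\in\Lambda$. Their arguments remain integers until a divisibility test fails, and a failed test makes the product zero. If all tests pass, the factor $H$ checks that no $p_i$ remains. Thus $M(n)=\mathbf 1_{\Lambda_t}(n)$, whatever the order of the letters.

Since $0\le M\le1$, each $n\in\Lambda$ is an extremum, and $M'(n)=0$. The $a$-th factor has first and second derivatives bounded by $C2^a$ and $C4^a$, where we count $H$ as factor $l+1$. Leibniz's rule gives $|M''|\le C4^l$. Therefore
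$$|M(\omega)-\mathbf 1_{\Lambda_t}(n)|\le C4^{|t|}|\omega-n|^2\qquad(n\in\Lambda,\ \omega\in\mathbb R).$$

Now expand $A^{-1}$ in (5) by Neumann series. By (4), the coefficients of the words with letter counts $t$ in $R_j(S)A^{-1}$ sum to $P_j(t)$. The sum of their absolute values grows polynomially in $|t|$, so it is at most $C2^{|t|}$. It follows that $G_j=\sum_t\lambda^{|t|}U^tM_{j,t}$, with
$$|M_{j,t}(\omega)-P_j(t)\mathbf 1_{\Lambda_t}(n)|\le C8^{|t|}|\omega-n|^2\qquad(n\in\Lambda,\ \omega\in\mathbb R). \tag{8}$$

*Condition (H1).* Let $N_t$ be the set of points within $\delta_t=4^{-|t|-1}$ of $\Lambda_t$. Every point of $\gamma^tN_t$ lies within $2^{-|t|-2}$ of $\gamma^t\Lambda_t$. So the sets $\gamma^tN_t$ are disjoint, and $W\le4^{-|t|}$ on $\gamma^tN_t$. Take
$$E_t=\mathbf 1_{\gamma^tN_t},\qquad u_t=\lambda^{|t|}U^t(\mathbf 1_{N_t}f).$$
The required bound on $\|u_t\|$ follows from (6).

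Given $\omega$, let $n$ be a nearest point of $\Lambda$. The numbers $\mathbf 1_{N_t}(\omega)$ and $\mathbf 1_{\Lambda_t}(n)$ can differ only if $|\omega-n|>\delta_t$, so they differ by at most $\delta_t^{-2}|\omega-n|^2$. With (7) and (8), this yields
$$|M_{j,t}-P_j(t)\mathbf 1_{N_t}|\le C\,32^{|t|}Z .$$
Using (6) and $64\lambda=1/2$, we obtain
$$\Big\|G_jf-\sum_tP_j(t)u_t\Big\|\le C\sum_t(64\lambda)^{|t|}\|Zf\|\le C\|Zf\|. \tag{9}$$

*Condition (H2).* Let $n=\prod_ip_i^{t_i}$ and $0<2\delta\le\delta_t$. Consider the functions $f$ supported in $[n+\delta,n+2\delta]$. In (9), the only nonzero term of the sum on the left comes from $u=u_t=\lambda^{|t|}U^tf$. By (7) and (9), the left side of (H2) is at most $C\delta^2\|f\|$.

On the support of $u$, the distance to the integer $\gamma^tn$ lies between $\delta$ and $1/4$, so $W\ge4\delta^2$ there. The equality in (6) then gives
$$\|W^{1/2}u\|^2\ge4\delta^2\lambda^{2|t|}\,\frac{\rho(\gamma^t(n+1))}{\rho(n)}\,\|f\|^2 .$$
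Since $\rho$ is strictly positive, (H2) holds for small $\delta$.

*The kernels.* Put $\phi_x(\omega)=(\mathbf e(\omega)-1)^m\mathbf e(x\omega)$. This function lies in $\mathcal H$ by (2). Suppose that $g$ is orthogonal to $\phi_x$ for all $x\in\mathcal X$. Then the function
$$x\mapsto\int\mathbf e(x\omega)\,\phi_0(\omega)\overline{g(\omega)}\rho(\omega)\,d\omega$$
vanishes on $\mathcal X$. By Cauchy–Schwarz, $\phi_0\bar g\rho$ is integrable. In case (b) it also has an exponential moment, which makes the displayed function analytic. In both cases that function vanishes on $\mathbb R$, so $g=0$. Thus the $\phi_x$ span a dense subspace.

Each of $ZA$, $B_j$ and $WB_j$ is a finite sum of operators $g(\omega)\mapsto c\,\mathbf e(b\omega)g(a\omega)$ with rational $a,b,c$. It maps $\phi_x$ to a sum $\sum_lc_l\mathbf e((a_lx+b_l)\omega)$ that is $O(|\omega|^m)$ at the origin, with rational parameters independent of $x$. By polarization of (2), every inner product in (3) has the form
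$$\sum_{l,l'}c_lc'_{l'}\,\sigma(a_lx-a'_{l'}y+b_l-b'_{l'}).$$
So (3) is a ridge kernel, and Lemma 8 completes the proof. ■

The constant in (9) does not depend on $\rho$, and hence neither does $L$. If we take $m=2$, a single list of rational parameters realizes $\mathcal C$ on $\mathbb R$ for every profile in Table 1.

## 5. Consequences for Machine Learning

In Sections 5.1 and 5.2, $\sigma$ and $\mathcal X$ are as in Theorem 5. We write $\mathrm{Halt}\subset\{1,2,\dots\}$ for the set of indices of the programs that halt.

### 5.1. Learning the Kernel

**Corollary 9 (Two kernels suffice)** *There are positive ridge kernels $k_1,k_2$ and a noncomputable number $\tau\in(1,2)$ such that $k_1-uk_2$ is positive for $u\le\tau$ and has infinitely many negative squares for $u>\tau$.*

**Proof** Following Specker (1949), take $\tau=2-\sum_{i\in\mathrm{Halt}}4^{-i}$. Arbitrarily accurate approximations of $\tau$ would decide $\mathrm{Halt}$. On the other hand, $\tau$ is the limit of a computable decreasing sequence of rationals $\tau_s$. The cone
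$$\{\beta\in\mathbb R^2:\ \beta_1\ge0,\ \ \beta_2+\tau_s\beta_1\ge0\text{ for all }s\}$$
is pointed and effectively closed, and it contains $(1,0)$ and $(0,1)$. Apply Theorem 5. ■

On a fixed sample, optimizing signed kernel weights is a semidefinite program (Lanckriet et al., 2004). Corollary 9 shows what happens when the learned kernel must also be positive on all unseen points. The optimum of a linear objective in a single weight can then no longer be computed to a prescribed accuracy.

### 5.2. Hyperparameters, Tests and Rules

**Corollary 10 (Valid hyperparameters)** *For every effectively closed $F\subset\mathbb R^s$ there are ridge kernels $k_0,\dots,k_{s+1}$ such that*
$$k^\theta=k_0+\sum_{j=1}^s\theta_jk_j+\|\theta\|^2k_{s+1}$$
*is positive for $\theta\in F$ and has infinitely many negative squares for $\theta\notin F$.*

**Proof** Consider the cone of all $(a,v,b)\in\mathbb R\times\mathbb R^s\times\mathbb R$ with
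$$b-2\langle c,v\rangle+(\|c\|^2-R^2)a\ge0 .$$
Here $(c,R)$ runs over the centres and radii of the balls listed for $F$, and over all pairs $(c,0)$ with $c$ rational. The cone is effectively closed. It is pointed because the functionals with $R=0$ span the dual space. At $(1,\theta,\|\theta\|^2)$ the inequalities read $\|\theta-c\|\ge R$, and together they say that $\theta\in F$. Apply Theorem 5. ■

**Corollary 11 (Undecidability)** *For ridge kernels with profile $\sigma$, given by their rational parameters, the following hold.*

1. *No algorithm distinguishes the positive kernels from those with infinitely many negative squares.*
2. *The set of positive kernels is not recursively enumerable.*
3. *For $\sigma(u)=1/(1+u^2)$ or $\sigma(u)=u_+$ on $[0,1]$, no computable function of the parameters bounds the size of the smallest sample that exposes a non-positive kernel.*

**Proof** Apply Corollary 10 to $F=\mathbb R\setminus\bigcup_{i\in\mathrm{Halt}}(i-\frac12,i+\frac12)$. The kernel $k_0+ik_1+i^2k_2$ is positive if program $i$ never halts, and has infinitely many negative squares otherwise. This proves parts 1 and 2. For the profiles in part 3, positivity of all Gram matrices of a given size is decidable by Tarski's procedure. A computable bound would therefore contradict part 1. ■

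Part 2 applies to the usual closure rules for positive kernels and to every sound, effective extension of them. It also applies to formal proofs, since a violation of Mercer's condition for a computable kernel can be verified by a finite computation. If ZFC is consistent, then some finite sum of Gaussians of the form (1) is positive although ZFC cannot prove it.

### 5.3. What Remains Effective

The Kreĭn space theory of Ong et al. (2004, Propositions 7 and 10) needs only a decomposition $k=k_+-k_-$ into positive kernels with integrable diagonal. When the profile is positive definite, such a decomposition can be read off from the formula.

**Proposition 12** *If $\sigma$ is admissible with $m=0$, then from a ridge kernel (1) one can compute positive ridge kernels $k_\pm$ with $k=k_+-k_-$ and $k_+(x,x)+k_-(x,x)=\sigma(0)\sum_l|c_l|$.*

**Proof** Since $k$ is symmetric, we may symmetrize each term. With $\phi_x$ as in Section 4.2, put $\Phi_x^\pm=\frac12(\phi_{ax+d}\pm\phi_{-bx})$. Then
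$$\tfrac12\sigma(ax+by+d)+\tfrac12\sigma(ay+bx+d)=\langle\Phi_x^+,\Phi_y^+\rangle-\langle\Phi_x^-,\Phi_y^-\rangle,$$
and $\|\Phi_x^+\|^2+\|\Phi_x^-\|^2=\sigma(0)$. Multiply by $c_l$ and collect the terms by sign. ■

Thus for Gaussian, Cauchy and Laplace ridge kernels, the constant in the Kreĭn space generalization bound is computable, although no algorithm can tell whether the kernel was positive to begin with.

On $[0,1]$ one can also approximate the bottom of the spectrum of the integral operator of a computable kernel to any additive accuracy. This is consistent with Corollary 11, because the negative eigenvalues there can be too small for any computable bound.

## 6. Conclusion

Mercer's condition has no general test, even for rational, piecewise linear or Gaussian kernels in one dimension. With signed weights, the feasible set of kernel learning can be any pointed convex cone that computability allows. This turns two practical motivations for indefinite kernels into theorems. The kernels we construct have many terms and use several input scales, and our results do not address the narrower classes of translation invariant or dot product kernels.
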